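\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{Synchronization under node-wise funnel coupling:\\
A short proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Trenn, and Shim showed that heterogeneous scalar agents under node-wise
funnel coupling on a connected undirected graph keep their diffusive errors
inside prescribed funnels for all time, and hence synchronize, provided that
the errors start inside the funnels and two scalar comparison systems have no
finite escape time. We give a short proof of this theorem under the same
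assumptions. Their iterated construction of time sequences and index sets is
replaced by one piecewise linear function, which measures the distance to a
supposed point of boundary contact and cannot decrease when it is small. The
graph enters this argument only through the signs of its weights, so the errors
also stay inside the funnels on every directed graph with non-negative weights.
\end{abstract}

\noindent\emph{Key words:} synchronization, heterogeneous multi-agent systems,
funnel control, maximum principle

\section{Introduction}

\subsection{Synchronization with prescribed performance}

Diffusively coupled agents with different dynamics can be brought close to each
other by a large coupling gain, but the gain that is needed depends on the whole
network. Funnel control \citep{IRS02} suggests a local alternative: each agent
raises its own gain as its own error nears a prescribed bound. The main theorem
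of \citet[Theorem~2]{LTS20} states that, in the setting recalled below, this
rule enforces all the bounds at once. The purpose of this paper is to give a
simpler proof of that theorem.

\subsection{System class and coupling law}

Let $\cN:=\{1,\dots,N\}$ with $N\ge2$, and let $\alpha_{ij}\ge0$ be the weight
with which agent $i$ receives information from agent $j$. The network is
\begin{equation}\label{eq:sys}
\dot x_i=f_i(t,x_i)+u_i,\qquad
u_i=\mu_i\!\left(\frac{\nu_i(x)}{\psi_i(t)}\right),\qquad
\nu_i(x):=\sum_{j\in\cN}\alpha_{ij}(x_j-x_i),
\end{equation}
where $x_i\in\R$ and $\mu_i(s):=\gamma_i(|s|)s$. As in \citep{LTS20}, the
coupling functions $\mu_i:(-1,1)\to\R$ are continuous, and the following
assumptions are used.

\begin{assumption}[graph]\label{as:graph}
The graph with weights $\alpha_{ij}$ is undirected ($\alpha_{ij}=\alpha_{ji}$)
and connected.
\end{assumption}

\begin{assumption}[vector field]\label{as:f}
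Each $f_i:[t_0,\infty)\times\R\to\R$ is measurable in time, locally Lipschitz in
the state, and bounded on $[t_0,\infty)\times K$ for every compact $K\subset\R$.
\end{assumption}

\begin{assumption}[funnel]\label{as:funnel}
Each $\psi_i:[t_0,\infty)\to\R_{>0}$ is differentiable, and $\psi_i$ and
$\dot\psi_i$ are bounded. Each $\gamma_i:[0,1)\to\R_{>0}$ is non-decreasing,
with $\gamma_i(s)\to\infty$ as $s\to1$.
\end{assumption}

Thus $\mu_i$ is odd and increasing, and $\mu_i(s)\to\pm\infty$ as $s\to\pm1$.
The closed loop is defined on
\[
\Omega:=\{(t,x)\in[t_0,\infty)\times\R^N : |\nu_i(x)|<\psi_i(t)
\text{ for all } i\in\cN\},
\]
and the objective is that solutions starting in $\Omega$ remain there for all
time.

\subsection{Related approaches}

Funnel coupling goes back to \citet{ST15}. The proof in \citep{LTS20} starts
from a time sequence along which some agents approach their funnel boundaries.
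It sums their errors, builds a new sequence from level crossings of the sum, and
uses the symmetry and connectivity of the graph to extract a subsequence along
which a further agent approaches its boundary. This is repeated until all agents
are included, which contradicts $\sum_i\nu_i=0$. That analysis also motivates
the treatment of edge-wise funnel coupling by \citet{LBTS23}.

For leader-following networks on directed graphs, prescribed performance has
been established with Lyapunov functions that exploit a nonsingular $M$-matrix
and a specific form of the coupling \citep{BR17,LWH22}. Closer to our method is
an estimate in \citep[Appendix~A]{LTS20}, which bounds the inputs by following
the largest of the quantities $\dot x_i+\lambda_\psi x_i$, for a suitable
constant $\lambda_\psi$. It differentiates $f_i$ and $\gamma_i$, and so needs
smoothness that Assumptions~\ref{as:f} and~\ref{as:funnel} do not provide.

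\subsection{The present argument}

We fix one accumulation point $z$ of the state on the boundary of $\Omega$ and
apply the maximum principle to the deviation of the state from a scalar multiple
of $z$. This gives a function that is positive and does not decrease near $z$,
so $z$ cannot be approached. No sums over sets of agents, auxiliary time
sequences, or induction are needed, and Assumption~\ref{as:graph} is used only
afterwards, to turn small errors into synchronization.

Several ingredients are borrowed. The bound on the state in
Lemma~\ref{lem:bound} and the idea of its proof are those of
\citep[Lemma~1]{LTS20}; we include the proof for completeness. Our scaling of
$z$ plays a role similar to that of the term $\lambda_\psi x_i$ above. A margin
that cannot shrink once it is small is the usual device of funnel control
\citep{IRS02}, and the spread $\max-\min$ is a standard Lyapunov function for
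consensus \citep{Mor04}. The new ingredient, to our knowledge, is the function
\eqref{eq:V} together with the observation \eqref{eq:key}.

\subsection{Paper organization and notation}

Section~\ref{sec:main} contains the theorem and its complete proof.
Section~\ref{sec:input}, which is not needed for that proof, applies the same
function to bound the inputs on $[t_0,\infty)$ when the funnels have comparable
widths and the differences between the vector fields stay bounded. The emergent
dynamics studied in \citep{LTS20} are not treated here.

\emph{Notation:} For $v\in\R^N$, $\max v$ and $\min v$ are its largest and
smallest entries, and $1_N$ is the vector of ones. The Laplacian $\cL$ is given
by $(\cL v)_i=-\nu_i(v)$. Under Assumption~\ref{as:graph}, $\lambda_2>0$ is its
second smallest eigenvalue. Along a solution we write
$s_i(t):=\nu_i(x(t))/\psi_i(t)$, so that $u_i=\mu_i(s_i)$.

Solutions are understood in the sense of Carath\'eodory, and local Lipschitz
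bounds are, as usual, constant or integrable in time on compact sets. We use the
basic existence and continuation theorems \citep[Section~I.5]{Hale80}: a solution
starts from each $(t_0,x(t_0))\in\Omega$; every solution extends to a maximal one
on some $[t_0,\omega)$; and if $\omega<\infty$, the graph of the maximal solution
lies in no compact subset of $\Omega$. Uniqueness is not needed.

\section{Evolution inside the funnels}\label{sec:main}

An agent near its funnel boundary receives a very large input, but its neighbors
may receive larger ones, so its error need not improve. We therefore compare it
with two other agents, whose inputs can be bounded on the side that matters.
They are found by the \emph{maximum principle}, which is immediate from
$\alpha_{ij}\ge0$: for $v\in\R^N$,
\begin{equation}\label{eq:mp}
v_i=\max v\ \Longrightarrow\ \nu_i(v)\le0,\qquad\qquad
v_j=\min v\ \Longrightarrow\ \nu_j(v)\ge0 .
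\end{equation}
We also use the rule for differentiating a maximum or minimum of finitely many
locally absolutely continuous functions. It is locally absolutely continuous,
and almost everywhere (a.e.) its derivative equals that of any function
attaining it, because the difference of the two has an extremum at that time.

The last assumption of \citep{LTS20} serves to keep the state bounded on bounded
time intervals.

\begin{assumption}[no finite time escape]\label{as:escape}
For all initial data, the scalar equations
$\dot{\overline\chi}=\max_i f_i(t,\overline\chi)$ and
$\dot{\underline\chi}=\min_i f_i(t,\underline\chi)$ have solutions defined for
all future times.
\end{assumption}

Since each $\mu_i$ is odd, $-x$ solves \eqref{eq:sys} with the vector fields
$-f_i(t,-\,\cdot\,)$, which satisfy the same assumptions. We may therefore
replace $x$ by $-x$ when convenient.

\begin{lemma}\label{lem:bound}
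Under Assumptions~\ref{as:f}--\ref{as:escape}, a solution of \eqref{eq:sys} on
$[t_0,\omega)$ with $\omega<\infty$ is bounded.
\end{lemma}

\begin{proof}
Let $m:=\max x$. By \eqref{eq:mp}, an agent with $x_i=m$ has $u_i\le0$, so
$\dot m\le\max_i f_i(t,m)$ a.e. Take $\overline\chi(t_0)=m(t_0)$ and
$e:=\max\{m-\overline\chi,0\}$. On each compact subinterval of $[t_0,\omega)$ we
have $\dot e\le\ell e$ a.e., where $\ell$ is a Lipschitz bound for $\max_i f_i$.
Gronwall's inequality gives $e=0$, so $m\le\overline\chi$, and $\overline\chi$ is
bounded on $[t_0,\omega]$. The same argument for $-x$ gives a lower bound.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:escape} hold, and let
$|\nu_i(x(t_0))|<\psi_i(t_0)$ for all $i\in\cN$. Then every maximal solution of
\eqref{eq:sys} is defined on $[t_0,\infty)$ and satisfies
\begin{equation}\label{eq:goal}
|\nu_i(x(t))|<\psi_i(t),\qquad t\ge t_0,\ i\in\cN .
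\end{equation}
If Assumption~\ref{as:graph} also holds, then
\begin{equation}\label{eq:sync}
|x_i(t)-x_j(t)|\le\frac{2\sqrt N}{\lambda_2}\max_{l\in\cN}\psi_l(t),
\qquad t\ge t_0,\ i,j\in\cN .
\end{equation}
In that case, $\limsup_{t\to\infty}\psi_l(t)\le\eta$ for all $l$ implies
$\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le2\sqrt N\eta/\lambda_2$, which is
asymptotic synchronization if $\eta=0$.
\end{theorem}

The passage from \eqref{eq:goal} to \eqref{eq:sync} is the standard spectral
estimate. The vector $\tilde x:=x-\frac1N(1_N^\top x)1_N$ is orthogonal to
$1_N$, so
\begin{equation}\label{eq:spec}
\lambda_2\|\tilde x\|_2\le\|\cL\tilde x\|_2=\|\cL x\|_2\le\sqrt N\max_l\psi_l ,
\end{equation}
and $|x_i-x_j|\le2\|\tilde x\|_2$. It remains to show that a maximal solution in
$\Omega$ exists for all time.

\begin{proof}
Suppose that a maximal solution lives on $[t_0,\omega)$ with $\omega<\infty$. By
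Lemma~\ref{lem:bound} the closure of its graph is compact, so it contains a point
outside $\Omega$, necessarily of the form $(\omega,z)$. The numbers
$s_l^*:=\nu_l(z)/\psi_l(\omega)$ lie in $[-1,1]$, and $|s_k^*|=1$ for some $k$.
Replacing $x$ by $-x$ if necessary, assume that $s_k^*=1$. Put
\[
r(t):=\max_{l\in\cN}\frac{\psi_l(t)}{\psi_l(\omega)},\qquad y(t):=x(t)-r(t)z,
\]
and
\begin{equation}\label{eq:V}
V:=(\max y-\min y)+(y_k-\min y).
\end{equation}
The function $r$ is positive and Lipschitz, and $r(\omega)=1$. Since $x(t)$
accumulates at $z$ as $t\to\omega$, we have $\liminf_{t\to\omega}V(t)=0$.

\emph{Step 1: $V$ is positive.}
At any time $t<\omega$, let $i$ and $j$ be indices with $y_i=\max y$ and
$y_j=\min y$. Applying \eqref{eq:mp} to $y=x-rz$ gives
\[
r\,\nu_j(z)\le\nu_j(x)<\psi_j(t)\le r\,\psi_j(\omega),\qquad
r\,\nu_i(z)\ge\nu_i(x)>-\psi_i(t)\ge-r\,\psi_i(\omega).
\]
Hence
\begin{equation}\label{eq:key}
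s_j^*<1\qquad\text{and}\qquad s_i^*>-1 .
\end{equation}
In particular, $y_k$ is never a smallest entry of $y$, so $V>0$.

\emph{Step 2: near $\omega$, $V$ does not decrease when it is small.}
By Lemma~\ref{lem:bound} and Assumption~\ref{as:f}, there is $C$ with
$|\dot y_l-u_l|=|f_l(t,x_l)-\dot r z_l|\le C$ a.e., for all $l$. Therefore
\begin{equation}\label{eq:Vdot}
\dot V=\dot y_k+\dot y_i-2\dot y_j\ge u_k+u_i-2u_j-4C\qquad\text{a.e.}
\end{equation}
Choose $a\in(0,1)$ larger than every $|s_l^*|$ that is less than $1$, and let
$B:=\max_l\mu_l(a)$. Then \eqref{eq:key} says that $s_j^*<a$ and $s_i^*>-a$,
while $s_k^*=1$. Since
\begin{equation}\label{eq:close}
|\nu_l(x)-r\,\nu_l(z)|=|\nu_l(y)|\le V\sum_{p\in\cN}\alpha_{lp},
\end{equation}
every $s_l(t)$ is arbitrarily close to $s_l^*$ once $\omega-t$ and $V(t)$ are
small enough. So there is $\delta\in(0,\omega-t_0)$ such that $\omega-t<\delta$
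and $V(t)<\delta$ imply
\[
u_j\le B,\qquad u_i\ge-B,\qquad u_k\ge3B+4C .
\]
By \eqref{eq:Vdot}, $\dot V\ge0$ at almost all such times.

Thus $\min\{V,\delta\}$ is positive and non-decreasing on
$(\omega-\delta,\omega)$. This contradicts $\liminf_{t\to\omega}V(t)=0$.
\end{proof}

\begin{remark}[two agents]
For $N=2$, $\alpha_{12}=\alpha_{21}=1$, and a common funnel $\psi$, one finds
$V=2(\psi-\nu_k(x))$. The proof then reduces to the familiar argument of funnel
control about the distance to the funnel boundary.
\end{remark}

\begin{remark}[directed graphs]
The bound \eqref{eq:goal} holds for arbitrary weights $\alpha_{ij}\ge0$. If the
directed graph has a spanning tree, the kernel of $\cL$ is spanned by $1_N$
\citep{RB05}. Then $\max x-\min x\le c\,\|\cL x\|_\infty$ for a constant $c$
that depends only on the weights, and \eqref{eq:sync} holds with $c$ in place of
$2\sqrt N/\lambda_2$.
\end{remark}

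\begin{remark}[unknown input gains]
Theorem~\ref{thm:main} remains true for $\dot x_i=f_i(t,x_i)+g_i(t,x_i)u_i$ with
continuous positive functions $g_i$ on $[t_0,\infty)\times\R$.
Lemma~\ref{lem:bound} uses only the sign of the input. Along the bounded solution
we then have $0<\underline g\le g_l\le\overline g$, and the estimate in Step~2
becomes $\dot V\ge\underline g\,u_k-3\overline gB-4C$, which is again
non-negative for small $\delta$.
\end{remark}

\section{Boundedness of the inputs}\label{sec:input}

After division by the funnel width, the same function bounds the inputs on the
infinite horizon, even if the funnels shrink to zero.

\begin{theorem}\label{thm:input}
Under Assumptions~\ref{as:graph}--\ref{as:escape}, let $x$ be a solution as in
Theorem~\ref{thm:main}. Suppose that there are constants $M_f$ and $r_\psi$ such
that, for all $t\ge t_0$ and $i,j\in\cN$,
\[
|f_i(t,x_i(t))-f_j(t,x_j(t))|\le M_f
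\qquad\text{and}\qquad
\psi_i(t)\le r_\psi\psi_j(t).
\]
Then the inputs $u_i$ are bounded on $[t_0,\infty)$.
\end{theorem}

The first condition holds if $x$ is bounded. By \eqref{eq:sync}, it also holds
if the $f_i$ are bounded perturbations of one vector field that is globally
Lipschitz in the state, uniformly in time. These are the two cases of
\citep[Theorem~3]{LTS20}. That result is stated without the second condition, and
we do not recover that generality. The second condition is Assumption~5(d) of
\citep{LTS20}, which is in force where the input bound is applied to the emergent
dynamics.

\begin{proof}
Write $\psi=(\psi_1,\dots,\psi_N)^\top$. By \eqref{eq:spec}, the curve
$(\tilde x,\psi)/\psi_1$ is bounded. If the inputs are unbounded, then along some
times tending to infinity this curve converges to a point $(z,\phi)$ with
$\phi_l\ge1/r_\psi$, such that the numbers $s_l^*:=\nu_l(z)/\phi_l\in[-1,1]$
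include one of modulus $1$. As before, assume that $s_k^*=1$. Put
$r:=\max_l\psi_l/\phi_l$ and $y:=x-rz$, define $V$ by \eqref{eq:V}, and let
\[
U:=V+\|\psi-r\phi\|_\infty .
\]
Along the chosen times $r/\psi_1\to1$, and $V$ is unchanged if $x$ is replaced by
$\tilde x$. Hence $\liminf_{t\to\infty}U/r=0$.

Step~1 above, with $\phi_l$ in place of $\psi_l(\omega)$, gives \eqref{eq:key}
and $U>0$. The vector fields enter $\dot V$ only through differences, and $r$ and
$\psi$ are globally Lipschitz. So, for some constant $C'$,
\[
\dot U-|\dot r|\ge u_k+u_i-2u_j-C'\qquad\text{a.e.}
\]
By \eqref{eq:close} and $|\psi_l/r-\phi_l|\le U/r$, every $s_l$ is arbitrarily
close to $s_l^*$ once $U/r$ is small enough. As in Step~2, there is
$\delta\in(0,1)$ such that $\dot U\ge|\dot r|$ at almost all times with
$U/r<\delta$. At these times $\frac{d}{dt}(U/r)=(\dot U-\dot r\,U/r)/r\ge0$.
Thus $\min\{U/r,\delta\}$ is positive and non-decreasing, a contradiction.
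\end{proof}

\section{Conclusion}

The synchronization theorem of \citet{LTS20} follows from two uses of the maximum
principle. Applied to the state, it excludes finite escape. Applied to the
deviation from a scaled boundary point, it excludes contact with the funnel
boundary. Neither use requires the graph to be undirected or connected.

\end{document}
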